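# Exactly Unbiased TDOA-Based Source Localization and Multifocal Hyperboloids

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which sensor arrays admit an exactly unbiased estimator of a source location in $\mathbb R^n$, $n\ge2$, from time-difference-of-arrival (TDOA) measurements with Gaussian noise of known covariance. For almost every array of at least $2n+2$ sensors, we prove that one exists if and only if the sensors do not lie on a multifocal hyperboloid. Both cases have positive measure, and in both the source is identifiable. In the first case, the estimator can be chosen to agree with the maximum-likelihood (ML) estimate to first order as the noise vanishes. In the second, every estimator with a finite mean has unbounded bias. We also give a closed-form unbiased estimator for every array with a sensor interior to its convex hull, and prove existence for uniform circular arrays of five or more sensors in the plane. On every array, unbiasedness forces infinite variance.**

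## I. Introduction

TDOA-based location estimators are routinely compared with the Cramér-Rao lower bound (CRLB), which concerns unbiased estimators. The classical closed-form methods start from an equation-error formulation [2], [3]. Liu, Pun, and So [1] compare the error of one such estimate with that of the ML estimate, refine it by local descent, and measure the outcome against the CRLB. Bias has been approximated or reduced for small noise [4], [5], and efficiency has been established as the number of measurements grows [6]. These results leave a prior question open: does an exactly unbiased estimator exist at all, and can it retain the accuracy of the ML estimate?

The answer depends on the array. Call the set

$$\Big\{a\in\mathbb R^n:\ \sum_k\nu_k\|a-x_k\|=b^Ta+c\Big\},\qquad \nu_k>0,\quad \sum_k\nu_k=1,\quad \|b\|>1, \tag{1}$$

with finitely many foci $x_k$, a *multifocal hyperboloid*. With one focus, it is a sheet of a possibly degenerate hyperboloid of revolution. Schmidt [7] and Boutin and Kemper [8] showed that such sheets govern uniqueness in the noiseless problem, and [8] proves that almost every array of $m\ge2n+2$ sensors identifies every source. Our main result, Theorem 2, says that for almost every such array, the surfaces (1) are the only obstruction to unbiased estimation under known Gaussian noise. Theorems 1 and 3 treat common arrays without any genericity assumption. We know of no earlier construction of an exactly unbiased TDOA location estimator.

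The closest statistical work is that of Andrews and Armstrong [9] on instrumental variables. They use the Mills-ratio estimator of the reciprocal of a positive normal mean [10] to obtain unbiased, asymptotically efficient estimators with infinite variance. Theorem 1 borrows this device, with the sign restriction supplied by the triangle inequality. For general arrays no such sign restriction is available, and we use Skoda's division theorem [11] instead. Nonexistence results are known for singular models [12] and for estimators confined to a constrained parameter set [13]. In our setting the estimator is unconstrained, and the obstruction persists when the model is identifiable with nonsingular Fisher information.

Section II fixes the model. Section III develops the estimators, and Section IV determines when they exist. Examples and open cases follow in Sections V and VI.

## II. Problem Formulation

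Let $n\ge2$. An *array* consists of distinct sensors $a_1,\dots,a_m$ that affinely span $\mathbb R^n$. "Almost every array" refers to Lebesgue measure on $(\mathbb R^n)^m$. Put $N=m-1$. For a source $x\in\mathbb R^n$, we observe

$$y=d(x)+\zeta,\qquad d_i(x)=\|x-a_i\|-\|x-a_1\|\quad(i=2,\dots,m),$$

where $\zeta\sim\mathcal N(0,\Sigma)$ and $\Sigma=\sigma^2Q$ is known. The matrix $Q\succ0$ is arbitrary; in [1] it is $I+\mathbf 1\mathbf 1^T$. We write $\mathbb E_\mu$ for expectation under $y\sim\mathcal N(\mu,\Sigma)$, and $\mathbb E_x$ when $\mu=d(x)$.

An estimator $T(y)$ is *unbiased* if $\mathbb E_x\|T\|<\infty$ and $\mathbb E_xT=x$ for all $x\in\mathbb R^n$. Let $J(x)$ be the Jacobian of $d$, and let $K=(J^TQ^{-1}J)^{-1}J^TQ^{-1}$. A family $(T_\sigma)_{\sigma>0}$ is *efficient* if, at each $x$ that is not a sensor, $J(x)$ has rank $n$ and

$$\mathbb E_x\|T_\sigma-x-K(x)\zeta\|=O(\sigma^2)\quad\text{as }\sigma\to0. \tag{2}$$

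The Gaussian vector $K\zeta$ has the CRLB matrix $\sigma^2(J^TQ^{-1}J)^{-1}$ as its covariance.

Let $S$ be the $N\times n$ matrix with rows $(a_i-a_1)^T$, and set

$$\mathcal M=d(\mathbb R^n),\qquad \mathcal C=\operatorname{conv}\mathcal M.$$

These sets are bounded, and $d(tu)\to-Su$ as $t\to\infty$, uniformly over unit vectors $u$. The sensors lie on (1), for some $c$, exactly when $\sum_k\nu_kd(x_k)=Sb$. Physically, an average of spherical wavefronts then looks like a plane wave that travels too slowly.

The following standard argument explains why (2) uses the first moment.

*Proposition 1:* If $\mathbb E_xT=x$ on a nonempty open set, then $\mathbb E_x\|T\|^s=\infty$ for all $x$ and all $s>1$.

*Proof:* Otherwise, Hölder's inequality shows that $\mathbb E_\mu\|T\|$ is finite for all $\mu\in\mathbb R^N$, so $\mathbb E_\mu T$ is real analytic on $\mathbb R^N$. Then $\mathbb E_xT$ is bounded, and it is analytic on the connected set $\mathbb R^n\setminus\{a_1,\dots,a_m\}$. It must equal $x$ on this whole set, a contradiction. ■

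Knowledge of $\sigma$ is also necessary. The densities at one noise level are bounded, uniformly in $x$, by a multiple of any density at a higher level. An estimator that is integrable at the higher level therefore has bounded mean at the lower one.

## III. Construction of Unbiased Estimators

### A. Equation-Error Identities

Translate so that $a_1=0$. For $z=(z_2,\dots,z_m)\in\mathbb C^N$, put $z_1=0$ and $\delta_i(z)=\|a_i\|^2-z_i^2$. With $\dagger$ denoting the pseudoinverse, define the real polynomial maps

$$v=S^\dagger z,\quad p=\tfrac12S^\dagger\delta,\quad w=z-Sv,\quad q=\tfrac12\delta-Sp,\quad g=1-v^Tv.$$

Transposes never involve conjugation. For $z=d(x)$ and $R=\|x\|$, squaring $\|x-a_i\|=R+z_i$ gives the equation-error relation $Rz+Sx=\delta/2$ of [2]. Consequently,

$$x=p-Rv,\qquad Rw=q,\qquad gR^2+2R\,p^Tv=p^Tp. \tag{3}$$

Multiplying the second identity by $g$ and the third by $w$ gives

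$$gR\,w=gq,\qquad gR\,q=(p^Tp)w-2(p^Tv)q. \tag{4}$$

Suppose that $w$ has no zero on $\mathcal M$, and set

$$\varrho=\frac{w^Tq}{w^Tw},\qquad X=p-\varrho v. \tag{5}$$

Then $X$ is smooth near $\mathcal M$ and $X(d(x))=x$. Thus $d$ is injective, and $J$ has rank $n$ away from the sensors.

Moreover, $w(d(x'))\to0$ as $\|x'\|\to\infty$. Hence, for fixed $x$ and small $\zeta$, the ML estimate $\hat x$ exists and $\hat x=X(d(\hat x))=x+O(\|\zeta\|)$. If $x$ is not a sensor, the likelihood equation gives $\hat x=x+K\zeta+O(\|\zeta\|^2)$. So (2) implies $T_\sigma-\hat x=O_P(\sigma^2)$.

### B. A Closed-Form Estimator

Consider the following condition.

**(P)** There are reals $\alpha_i$ with $\sum_i\alpha_i=0$, $\sum_i\alpha_ia_i=0$, and $\sum_i\alpha_i\|x-a_i\|>0$ for all $x$.

It holds whenever some $a_j$ is interior to the convex hull of the array. Indeed, write $a_j$ as a convex combination of the other sensors with weights $\alpha_i>0$, and put $\alpha_j=-1$. The triangle inequality is strict because those sensors are not collinear.

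Under (P), the vector $\alpha=(\alpha_2,\dots,\alpha_m)$ satisfies $\alpha^TS=0$, and $\alpha^Tw=\alpha^Tz>0$ on $\mathcal M$. By (3), for $z=d(x)$,

$$x=\frac{P(z)}{\alpha^Tz}=\int_0^\infty P(z)e^{-t\alpha^Tz}\,dt,\qquad P=(\alpha^Tz)p-\tfrac12(\alpha^T\delta)v. \tag{6}$$

Since $P$ has degree at most three, $\tilde P=P-\frac12\sum_{j,k}\Sigma_{jk}\partial_j\partial_kP$ satisfies $\mathbb E_\mu\tilde P=P(\mu)$.

For a function $F$ and $\xi\in\mathbb R^N$, let $F^\xi(y)=F(y+\Sigma\xi)e^{-\xi^Ty-\xi^T\Sigma\xi/2}$. If $\mathbb E_\mu\|F\|<\infty$, completing the square gives

$$\mathbb E_\mu F^\xi=e^{-\xi^T\mu}\,\mathbb E_\mu F,\qquad \mathbb E_\mu\|F^\xi\|=e^{-\xi^T\mu}\,\mathbb E_\mu\|F\|. \tag{7}$$

Take $F=\tilde P$ and $\xi=t\alpha$, and integrate over $t$. The second identity in (7) justifies Fubini's theorem, and we have proved our first result.

*Theorem 1:* Suppose that (P) holds, and let $s^2=\alpha^T\Sigma\alpha$ with $s>0$. For every $\sigma>0$, the estimator

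$$T(y)=\int_0^\infty\tilde P(y+t\Sigma\alpha)\,e^{-t\alpha^Ty-s^2t^2/2}\,dt \tag{8}$$

is unbiased.

No quadrature is needed. With $\ell=\alpha^Ty$, (8) is a combination of the integrals $I_k=\int_0^\infty t^ke^{-t\ell-s^2t^2/2}dt$ for $k\le3$, and

$$I_0=\frac{\sqrt{\pi/2}}{s}\,e^{\ell^2/(2s^2)}\operatorname{erfc}\Big(\frac{\ell}{s\sqrt2}\Big),\quad s^2I_1=1-\ell I_0,\quad s^2I_{k+1}=kI_{k-1}-\ell I_k\ \ (k\ge1).$$

### C. Estimators from Holomorphic Inverses

For an open convex set $\Omega\subset\mathbb R^N$, let $\mathcal A(\Omega)$ consist of the functions $G$ that are holomorphic on $\Omega+\mathrm i\mathbb R^N$, are real on $\Omega$, and grow at most polynomially in $\operatorname{Im}z$, uniformly for $\operatorname{Re}z$ in each compact subset of $\Omega$. This algebra contains the real polynomials. By Cauchy's estimates, it is closed under differentiation.

The next lemma adapts the classical inversion of the Weierstrass transform [14]; see [15] for the statistical use of such inversions.

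*Lemma 1:* For $G\in\mathcal A(\Omega)$, there are estimators $T_\sigma$ such that, for each $\mu\in\Omega$, we have $\mathbb E_\mu T_\sigma=G(\mu)$ for all $\sigma>0$, and

$$\mathbb E_\mu|T_\sigma-G(\mu)-G'(\mu)(y-\mu)|=O(\sigma^2)\quad\text{as }\sigma\to0.$$

*Proof:* After a linear change of variables, assume that $Q=I$. With $z=\mu+\mathrm i\eta$, define the real function

$$T_\sigma(y)=(2\pi\sigma^2)^{-N/2}\int_{\mathbb R^N}G(z)\,e^{(z-y)^T(z-y)/(2\sigma^2)}\,d\eta.$$

It does not depend on $\mu\in\Omega$, since $\partial_{\mu_j}=-\mathrm i\partial_{\eta_j}$ on the integrand. If $\varphi$ is the standard normal density, then

$$T_\sigma(\mu+\sigma u)\varphi(u)=(2\pi)^{-N}\int G(\mu+\mathrm i\sigma k)e^{-\|k\|^2/2}e^{-\mathrm ik^Tu}\,dk.$$

The function $G(\mu+\mathrm i\sigma k)e^{-\|k\|^2/2}$ is a Schwartz function of $k$. Hence the left side is integrable in $u$, and its integral is $G(\mu)$ by Fourier inversion.

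The formula gives $T_\sigma=G$ when $G$ is affine, so for the error bound we may assume that $G(\mu)=0$ and $G'(\mu)=0$. By Taylor's theorem, the functions $\sigma^{-2}G(\mu+\mathrm i\sigma k)e^{-\|k\|^2/2}$ with $\sigma\le1$ are then bounded in the Schwartz space. Their Fourier transforms are therefore bounded in $L^1$. ■

To reach ML accuracy, we add a correction whose mean is exactly zero.

*Lemma 2:* Suppose that $w$ has no zero on $\mathcal M$, that $\mathcal M\subset\Omega$, and that $G\in\mathcal A(\Omega)^n$ satisfies $G(d(x))=x$ for all $x$. Then there is an efficient family of unbiased estimators.

*Proof:* The polynomials

$$\Psi_i=(w^Tw)^2\big(\|X-a_i\|^2-(\varrho+z_i)^2\big),\qquad i=1,\dots,m,$$

vanish on $\mathcal M$. Suppose that $x$ is not a sensor, and put $\mu=d(x)$ and $u_i=(x-a_i)/\|x-a_i\|$. If $\Psi'(\mu)\dot z=0$, the derivatives along $\dot z$ satisfy $u_i^T\dot X=\dot\varrho+\dot z_i$ for all $i$. Subtracting the equation for $i=1$ gives $\dot z=J\dot X$. Thus $\ker\Psi'(\mu)=\operatorname{range}J$.

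Since $KJ=G'(\mu)J=I$, the matrix $\Lambda(x)=(K-G'(\mu))\Psi'(\mu)^\dagger$ satisfies

$$\Lambda(x)\Psi'(\mu)=K(x)-G'(\mu). \tag{9}$$

It is smooth in $x$ because $\Psi'(d(x))$ has constant rank.

Let $W=\Lambda\circ X$ on the open set $U\subset\mathbb R^N$ where $w\ne0$ and $X$ is not a sensor. Choose cutoffs $\theta_k\in C_c^\infty(U)$, with $\theta_0=0$, that are eventually equal to one on each compact subset of $U$. Set $W_\sigma=\theta_{k(\sigma)}W$. Here $k(\sigma)\to\infty$ as $\sigma\to0$, so slowly that $W_\sigma$ and its derivatives up to order $\deg\Psi$ are bounded by $1/\sigma$.

The operators $D_j=y_j-\sigma^2(Q\nabla)_j$ commute. Stein's integration-by-parts identity gives $\mathbb E_\mu D_jF=\mu_j\mathbb E_\mu F$ for $F\in C_c^\infty$. Writing $W_{\sigma,i}$ for the columns of $W_\sigma$, we conclude that

$$Z_\sigma=\sum_i\Psi_i(D)W_{\sigma,i}$$

has mean $\sum_i\Psi_i(\mu)\mathbb E_\mu W_{\sigma,i}=0$ at every $\mu\in\mathcal M$.

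Now fix $x$ and $\mu$ as above. For small $\sigma$, we have $W_\sigma=W$ on a fixed ball around $\mu$. On this ball, (9) gives

$$Z_\sigma=W\Psi+O(\sigma^2)=(K-G'(\mu))\zeta+O(\|\zeta\|^2+\sigma^2).$$

Outside the ball, $\|Z_\sigma\|$ is at most $1/\sigma$ times a fixed polynomial in $\|y\|$, so its contribution to the expectation is exponentially small. Adding $Z_\sigma$ to the estimator of Lemma 1 yields (2). ■

Applying Lemma 2 to $G=P/\alpha^Tz$ on the half-space $\alpha^Tz>0$ gives the following.

*Corollary 1:* Every array satisfying (P) admits an efficient family of unbiased estimators.

## IV. Theoretical Analysis

Let $\mathcal H$ be the set of arrays that lie on a multifocal hyperboloid, that is, those with $Sb\in\mathcal C$ for some $\|b\|>1$. Let $\mathcal H_0\subset\mathcal H$ be the set of arrays with $Sb\in\operatorname{int}\mathcal C$ for some $\|b\|>1$.

The set $\mathcal H_0$ is open. Indeed, $Sb$ is then interior to a simplex whose vertices are finite convex combinations of points $d(x)$, and these vary continuously with the array. By the theorems of Carathéodory and Tarski–Seidenberg, $\mathcal H_0$ is also semialgebraic. For a nonempty semialgebraic set $A$, we have $\dim(\overline A\setminus A)<\dim A$ [16, Sec. 2.8]. Hence

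$$\overline{\mathcal H_0}\setminus\mathcal H_0\ \text{ has measure zero}. \tag{10}$$

### A. Arrays with No Unbiased Estimator

*Proposition 2:* Let the array be in $\mathcal H_0$, and suppose that $\mathbb E_x\|T\|<\infty$ for all $x$. Then $\|\mathbb E_xT-x\|/\|x\|\to1$ as $\|x\|\to\infty$ within some nonempty open cone.

*Proof:* Let $Sb\in\operatorname{int}\mathcal C$ with $\|b\|>1$, and put $u=b/\|b\|$. The point $Su$ lies strictly between $Sb$ and $-Su\in\overline{\mathcal C}$, so $Su\in\operatorname{int}\mathcal C$. The function

$$\mu\mapsto e^{\mu^T\Sigma^{-1}\mu/2}\,\mathbb E_\mu\|T\|$$

is the Laplace transform of a positive measure and hence convex. It is finite on $\mathcal M$, so it is finite on $\mathcal C$ and bounded near $Su$. For all large $x$ in a narrow cone around $-u$, the point $d(x)$ is near $Su$. Thus $\mathbb E_xT$ stays bounded there. ■

### B. Separation from Plane Waves

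Let $\mathcal P=\{Sb:\|b\|\ge1\}$. The set $\mathcal M$ accumulates on $\mathcal P$, so we cannot separate the two by a fixed margin. We use a margin that shrinks with the curvature of the wavefront.

*Lemma 3:* If the array is not in $\overline{\mathcal H_0}$, then some bounded open convex set $\Omega\supset\mathcal M$ is disjoint from $\mathcal P$. In particular, $\mathcal H\subset\overline{\mathcal H_0}$.

*Proof:* A nontrivial combination $\sum_i\alpha_i\|x-a_i\|$ is nondifferentiable at some sensor and so is not constant. We can therefore fix points $x'_1,\dots,x'_m$ whose images under $d$ are affinely independent. They remain so for all nearby arrays.

Let $\bar a$ be the centroid of the sensors, and put

$$\kappa(x)=\frac1m\sum_i\|a_i-x\|-\|\bar a-x\|.$$

This function is bounded, and it is positive because the sensors are not collinear. For $0<\epsilon\le1/4$, the set

$$\Omega_\epsilon=\operatorname{conv}\{d(x)+\eta:\ x\in\mathbb R^n,\ \|\eta\|_\infty<\epsilon\kappa(x)\}$$

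is bounded, open, and convex, and it contains $\mathcal M$.

Suppose that $Sb\in\Omega_\epsilon$ with $\|b\|\ge1$. Then there are points $x_k$ and positive weights $\nu_k$ summing to one such that the convex function

$$\psi(a)=\sum_k\nu_k\big(\|a-x_k\|-\|a_1-x_k\|\big)-b^T(a-a_1)$$

satisfies $|\psi(a_i)|<\epsilon\bar\kappa$ for all $i$, where $\bar\kappa=\sum_k\nu_k\kappa(x_k)$. It follows that

$$\psi(\bar a)=\frac1m\sum_i\psi(a_i)-\bar\kappa<-(1-\epsilon)\bar\kappa.$$

Put $\psi_i(t)=\psi(\bar a+t(a_i-\bar a))$. By convexity,

$$\begin{aligned}
\psi_i(1-\epsilon)&\le\epsilon\psi_i(0)+(1-\epsilon)\psi_i(1)<0,\\
\psi_i(1+2\epsilon)&\ge\psi_i(1)+2\epsilon\big(\psi_i(1)-\psi_i(0)\big)>\epsilon(1-4\epsilon)\bar\kappa\ge0.
\end{aligned}$$

For small $\beta>0$, these signs persist for

$$\tilde\psi(a)=\psi(a)+\beta\sum_{l=1}^m\|a-x'_l\|-2m\beta\,b^Ta.$$

Hence $\tilde\psi$ has a zero $a_i'$ within $2\epsilon\|a_i-\bar a\|$ of each $a_i$. Dividing by $1+m\beta$ shows that the $a_i'$ lie on a surface (1) whose foci include every $x'_l$.

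A convex combination with positive weights of an affinely spanning set is interior to its convex hull. So for small $\epsilon$, the perturbed array is in $\mathcal H_0$. By hypothesis, this is impossible once $\epsilon$ is small enough, and we may then take $\Omega=\Omega_\epsilon$. ■

The following geometric condition guarantees the hypothesis of Lemma 3.

**(S)** For every $u\ne0$, there are a sensor $a_j$ and $t>0$ such that $a_j+tu$ is interior to the convex hull of the array.

This condition is open, by compactness of the unit sphere. It also fails on $\mathcal H$. To see this, note that the left side of (1) minus the right side is nonpositive on the convex hull of the sensors, but is at least $t\|b\|(\|b\|-1)>0$ at $a_j-tb$. Arrays satisfying (S) therefore lie outside $\overline{\mathcal H}$.

### C. Classification of Generic Arrays

In (6) we divided by a single linear form. In general, we must divide by $g$ and $w$ jointly. We use the following special case of [11, Théorème 1].

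*Skoda's theorem:* Let $\mathcal D\subset\mathbb C^N$ be a pseudoconvex open set, $\Theta$ a plurisubharmonic function on $\mathcal D$, and $\gamma:\mathcal D\to\mathbb C^{N+1}$ a holomorphic map. If $\int_{\mathcal D}\|\gamma\|^{-4N-2}e^{-\Theta}<\infty$, then there is a holomorphic map $H$ with $H^T\gamma=1$ and $\int_{\mathcal D}\|H\|^2\|\gamma\|^{-4N}e^{-\Theta}<\infty$.

*Lemma 4:* For $\Omega$ as in Lemma 3, there are $h_0\in\mathcal A(\Omega)$ and $h\in\mathcal A(\Omega)^N$ with $h_0g+h^Tw=1$.

*Proof:* Let $\gamma=(g,w)$ on the convex domain $\mathcal D=\Omega+\mathrm i\mathbb R^N$. For $z\in\mathcal D$, put $\mu=\operatorname{Re}z$ and $\Delta(z)=\operatorname{dist}(\mu,\partial\Omega)$. Since $\operatorname{Re}g(z)\ge1-\|v(\mu)\|^2$, we have

$$\Delta(z)\le\operatorname{dist}(\mu,\mathcal P)\le\|w(\mu)\|+\|S\|\,(1-\|v(\mu)\|)_+\le(1+\|S\|)\|\gamma(z)\|.$$

The function $\Delta$ is concave, so

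$$\Theta=-(4N+2)\log\Delta+N\log(1+\|z\|^2)$$

is plurisubharmonic. Moreover, $\|\gamma\|^{-4N-2}e^{-\Theta}$ is at most a constant times $(1+\|z\|^2)^{-N}$, which is integrable because $\Omega$ is bounded.

Skoda's theorem now gives $H=(h_0,h)$. Since $\gamma$ is polynomial, the weighted $L^2$ bound and the sub-mean-value inequality on balls of fixed radius give polynomial growth of $H$ over each compact subset of $\Omega$. Replacing $H$ by $(H(z)+\overline{H(\bar z)})/2$ makes it real on $\Omega$. ■

Combining Lemma 4 with (3), we find that, for $z=d(x)$,

$$x=p-\big(h_0\cdot gR+h^Tq\big)v. \tag{11}$$

It remains to express $gR$ in terms of $z$. This is possible under the following condition.

**(G)** The polynomial maps $w$ and $q$ have no common zero in $\mathbb C^N$.

Under (G), the Nullstellensatz gives real polynomial maps $\chi_1,\chi_2$ with $\chi_1^Tw+\chi_2^Tq=1$. Multiplying by $gR$ and using (4), we obtain

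$$gR=g\,\chi_1^Tq+(p^Tp)\chi_2^Tw-2(p^Tv)\chi_2^Tq, \tag{12}$$

whose right side is a polynomial in $z$. Also, $w$ has no zero on $\mathcal M$, because $q=Rw$ there.

Condition (G) is generic for $m\ge2n+2$, the same threshold as in [8]. A common zero has $z=Sv$ and $\delta(z)=2Sp$. In the original coordinates, all sensors are then zeros of a polynomial

$$a^T(I-vv^T)a+b^Ta+c,\qquad (v,b,c)\in\mathbb C^{2n+1}.$$

This polynomial is nonzero because $n\ge2$. The complex $m$-tuples that lie on such a quadric form a constructible set of dimension at most $2n+1+m(n-1)<mn$. They lie in a proper algebraic subset of $\mathbb C^{mn}$, whose real points have measure zero.

We can now state the main result.

*Theorem 2:* Let $n\ge2$ and $m\ge2n+2$. Outside a null set of arrays that does not depend on $\sigma$ or $Q$, the map $d$ is injective, $J$ has rank $n$ away from the sensors, and the following hold.

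(a) If the sensors lie on no multifocal hyperboloid, then an unbiased estimator exists for every $\sigma>0$. These estimators can be chosen to form an efficient family.

(b) If the sensors lie on a multifocal hyperboloid, then no unbiased estimator exists for any $\sigma>0$. Every estimator with a finite mean at all $x$ has bias of norm asymptotic to $\|x\|$ in some open cone.

Each case occurs on a set of arrays of positive measure.

*Proof:* Discard the null set (10) and the arrays that violate (G). The claims about $d$ and $J$ follow from (5). Since $\mathcal H_0\subset\mathcal H\subset\overline{\mathcal H_0}$, each remaining array lies in $\mathcal H_0$ in case (b), and outside $\overline{\mathcal H_0}$ in case (a).

Proposition 2 proves (b). In case (a), substituting (12) into (11) gives $G\in\mathcal A(\Omega)^n$ with $G(d(x))=x$, and Lemma 2 applies.

Arrays with an interior sensor satisfy (S), so case (a) has positive measure. Placing the sensors on an ordinary hyperboloid sheet shows that $\mathcal H$ is nonempty. By Lemma 3, the open set $\mathcal H_0$ is then nonempty, so case (b) has positive measure. ■

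### D. Circular Arrays

Circular arrays violate (G), since $w$ and $q$ both vanish for a source at the center. We recover $gR$ by allowing square roots.

*Theorem 3:* Let $n=2$, and let $m\ge5$ sensors lie on a circle and satisfy (S). Then an unbiased estimator exists for every $\sigma>0$.

*Proof:* Let $r$ be the radius. Every complex conic through five points of the circle has an equation proportional to that of the circle. A common zero of $w$ and $q$ thus has $I-vv^T$ proportional to $I$, which forces $v=0$ and $z=0$. At $z=0$, the point $p$ is the center, so $p^Tp=r^2$ and $g=1$.

For $i\ne j$ and $z\in\mathcal M$, put $L_{ij}=\|a_i-a_j\|$ and

$$s_{ij}=\sqrt{L_{ij}+z_i-z_j},\qquad e_{ij}=\frac1{\sqrt{L_{ij}}+s_{ij}}.$$

The radicand is nonnegative by the triangle inequality, and

$$s_{ij}=\sqrt{L_{ij}}+(z_i-z_j)e_{ij}. \tag{13}$$

We shall show that $gR$ is a polynomial in $z$ and $e=(e_{ij})$.

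Let $\tau$ be a triangle of sensors with area $A_\tau$. Let $\lambda_\tau$ be the value at $x$ of the affine function that agrees with $a\mapsto\|a-x\|$ at the vertices of $\tau$. The $3\times3$ matrix with columns $(a_i-x,\|a_i-x\|)$, $i\in\tau$, has determinant $\pm2A_\tau\lambda_\tau$. Its Gram matrix for the form $\operatorname{diag}(-1,-1,1)$ has zero diagonal and off-diagonal entries $s_{ij}^2s_{ji}^2/2$. Taking determinants gives

$$|\lambda_\tau|=\omega_\tau:=\frac1{4A_\tau}\prod_{i,j\in\tau,\ i\ne j}s_{ij}.$$

For every $x$, some $\lambda_\tau$ is nonnegative. To see this, take $x'\ne x$ in the polygon spanned by the sensors. By (S), the polygon contains $a_j+t(x-x')$ for some $j$ and $t>0$, and so it contains $(a_j+tx)/(1+t)$. Choose a triangle $\tau$ with vertex $a_j$ that contains the latter point. By convexity, the affine interpolant dominates the distance to $x$ there. This says that $\|a_j-x\|+t\lambda_\tau\ge\|a_j-x\|$, so $\lambda_\tau\ge0$. Consequently,

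$$F:=\prod_\tau(g\lambda_\tau-g\omega_\tau)=0\quad\text{for all }x.$$

Put $Y=gR+p^Tv$, so that $Y^2=g\,p^Tp+(p^Tv)^2$ by (3). If $\beta_i$ are the barycentric coordinates for $\tau$, then

$$\lambda_\tau=R+\sum_{i\in\tau}z_i\,\beta_i(p-Rv),$$

which is affine in $R$. Together with (13), this expresses $F$ as a polynomial in $(z,e,Y)$. At $z=0$, this polynomial equals $(Y-r)^{\binom m3}$ for every value of $e$.

Let $F_1Y+F_0$ be its remainder modulo $Y^2-g\,p^Tp-(p^Tv)^2$. At $z=0$, the remainder vanishes for $Y=r$ but not for $Y=-r$. Hence $F_1(0,e)$ is a nonzero constant, and $w,q,F_1$ have no common complex zero in the variables $(z,e)$.

By the Nullstellensatz, $1$ is a combination of $F_1$ and the entries of $w$ and $q$, with real polynomial coefficients. Multiply this identity by $gR$, and use (4) together with $gR\,F_1=-F_0-F_1\,p^Tv$. This expresses $gR$ as a polynomial in $(z,e)$.

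Since (S) holds, (11) applies. Each coordinate of $x$ is therefore a finite sum of elements of $\mathcal A(\Omega)$ multiplied by monomials in $e$. By Lemma 1, it suffices to show that multiplication by $e_{ij}$ preserves the existence of an unbiased estimator on $\mathcal M$.

The function $s\mapsto1/(\sqrt{L_{ij}}+\sqrt s)$ is completely monotone and finite at zero. By Bernstein's theorem, it is the Laplace transform, for $s\ge0$, of a finite positive measure $\nu$ on $[0,\infty)$. Define $\xi$ by $\xi^Tz=z_i-z_j$. If $T$ is integrable at every $\mu\in\mathcal M$, then (7) and Fubini's theorem show that

$$\int e^{-tL_{ij}}\,T^{t\xi}\,d\nu(t)$$

is integrable there as well, with mean $e_{ij}(\mu)\,\mathbb E_\mu T$. ■

## V. Examples

*Example 1.* The array simulated in [1] consists of the corners and side midpoints of a square. Take $\alpha_i=1$ at the corners and $\alpha_i=-1$ at the midpoints. Then $\sum_i\alpha_i\|x-a_i\|$ is a sum of four midpoint convexity gaps, one for each side. Each gap can vanish only on the line through its side, so (P) holds. The estimator (8) is thus exactly unbiased at every noise level, for sources both inside and outside the square.

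*Example 2.* Almost every array of four sensors in the plane admits an unbiased estimator if and only if one sensor lies inside the triangle formed by the others. Sufficiency is Theorem 1. Conversely, the vertices of a convex quadrilateral without parallel sides lie on two rays from a common point $x_1$, with independent unit directions $u_1,u_2$. The vector $b$ with $b^Tu_1=b^Tu_2=1$ has $\|b\|>1$, and the sensors satisfy $\|a-x_1\|=b^T(a-x_1)$. So the array is in $\mathcal H$, and Lemma 3, (10), and Proposition 2 apply.

*Example 3.* Consider a regular $m$-gon with $m\ge5$. The inward bisectors at its vertices are spaced $2\pi/m$ apart, and each interior half-angle is $\pi/2-\pi/m>\pi/m$. Thus (S) holds, and Theorem 3 gives an unbiased estimator.

Condition (P) fails here. If $\sum_i\alpha_i=0$, then $\sum_i\alpha_i\|x-a_i\|$ averages to zero on every concentric circle, so it takes a negative value unless all $\alpha_i$ vanish. By compactness, (P) also fails for all nearby arrays. For $m\ge6$, almost all of these arrays fall under Theorem 2(a), which therefore covers a set of positive measure that Theorem 1 does not.

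## VI. Conclusion

Under Gaussian noise of known covariance, almost every array of at least $2n+2$ sensors admits an unbiased location estimator exactly when it avoids all multifocal hyperboloids. The estimator can then match the ML estimate to first order, although its variance is necessarily infinite. We have not classified all arrays with fewer sensors, nor those in the exceptional null set. In particular, five sensors on a general ellipse remain undecided, and for exactly circular arrays we have proved existence but not efficiency.
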